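# Limits of Out-of-Bag Bounds for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tightly the risk of a bagged majority vote can be bounded from its predictions on $n$ labeled training examples and $m$ unlabeled examples. For a uniform vote of $M$ classifiers there is a threshold at $M\asymp(m+1)\ln^3 n$. Above it, there are ensembles of zero risk on which no valid bound improves on the second order oracle bound of Masegosa et al. (2020) by more than a prescribed small fraction. Below it, and for $n$ at least polynomial in $M$, the risk can be bounded up to a small additive term and a factor $\Theta(\Delta)\exp(\Theta(\Delta/\sqrt{m+1}))$, where $\Delta=\max\{1,\sqrt{M/\ln n}\}$. This factor is optimal. In particular, certifying a perfect vote takes $\exp(\Theta(M^{1/3}))$ labeled examples, and $o(M)$ unlabeled examples reduce this number to a polynomial. For suitable non-uniform weights it takes $\exp(\Theta(M))$ labeled examples, even with unlimited unlabeled data.

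## 1 Introduction

Bagging and random forests (Breiman, 1996, 2001) train each member of a majority vote on a random part of the data. A member can then be validated on the remaining, out-of-bag (OOB), examples. This is attractive because no data have to be set aside. On the other hand, in a large ensemble every example has typically been seen by some member, so the complete vote is never observed on a fresh labeled example.

The existing OOB guarantees therefore look at a few voters at a time. Lorenzen et al. (2019) used single voters and bounded the risk by twice their average loss. Masegosa et al. (2020) used pairs and bounded it by four times the *tandem loss*, the probability that two random voters both err. They also gave a version that uses unlabeled data, and suggested that it pays off only when $m>n^2$. Wu et al. (2021) and Wu and Seldin (2022) refined the pairwise analysis in the direction of the C-bound of Lacasse et al. (2007). Margin bounds do involve the complete vote (Biggs et al., 2022; Larsen and Schalburg, 2025), but they take the set of voters to be fixed before the sample is drawn.

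It is easy to see that the factors two and four are attained by some distributions. However, this does not show that the bounds cannot be improved. The OOB predictions contain much more than pairwise statistics, and a better procedure might use them to recognize that a given ensemble is far from the worst case. We are not aware of earlier lower bounds that apply to all such procedures.

We prove such lower bounds. We construct ensembles that *never err*, but whose OOB predictions cannot be distinguished from those of an ensemble with risk about four times the tandem loss. With uniform weights they exist once $M$ exceeds a multiple of $(m+1)\ln^3n$. With non-uniform weights $O(\ln n)$ voters suffice, however much unlabeled data is available. For example, 151 voters suffice for $n=10^5$.

We also determine the best approximation factor for uniform votes below the threshold, and attain it with a new bound that holds for arbitrary base learners. Without unlabeled data the factor is exponential in $\sqrt{M/\ln n}$. With $M/\ln n$ unlabeled examples it is linear in $\sqrt{M/\ln n}$, and further unlabeled data only affect the constant. Our proofs build on methods from population recovery (Polyanskiy et al., 2017; De et al., 2020), as explained in Section 3.3.

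## 2 General problem setup

**Binary classification.** The sample $S$ consists of $n$ independent examples $Z_i=(X_i,Y_i)$ from a distribution $D$, with labels in $\{\pm1\}$. There are $M$ voters $h_1,\dots,h_M$. Throughout, $M$ is odd and $n\ge M\ge3$. For $Z=(X,Y)$ we write
$$\xi(Z)=(Yh_1(X),\dots,Yh_M(X)),\qquad s=\textstyle\sum_j\xi_j .$$
The vote $\mathrm{MV}_\rho$ with weights $\rho$ errs if $\langle\rho,\xi\rangle<0$ and is correct if $\langle\rho,\xi\rangle>0$. For the uniform weights $u$ its risk is $L(\mathrm{MV}_u)=\mathbb P_D(s<0)$. If $W$ is the total weight of the voters that err, the second order oracle bound of Masegosa et al. reads
$$L(\mathrm{MV}_\rho)\le4\,\mathbb E_{\rho^2}[L(h,h')]=4\,\mathbb E_D[W^2].$$

**Ensemble construction.** Let $\omega\in\{0,1\}^{n\times M}$ be independent of $S$, with independent entries equal to 1 with probability $q\in(0,1)$. We put $p=1-q$. Voter $h_j$ is the output of an arbitrary algorithm $\mathcal A_j$ on the indexed examples with $\omega_{ij}=0$, so $\omega_{ij}=1$ means "out of bag". The Poisson versions of standard and reduced bagging have $q=e^{-1}$ and $q=e^{-1/2}$. Random seeds and bootstrap multiplicities are covered by conditioning on them. An *instance* is a tuple $(D,\mathcal A_1,\dots,\mathcal A_M)$.

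**Certificates.** A *certificate* $B$ for given weights $\rho$ is any function of $\omega$, the labels $Y_i$, all the predictions $h_j(X_i)$, and all the predictions on $m$ further independent unlabeled inputs. For $m=\infty$ it receives the distribution of the prediction vector. We fix $\delta\in(0,1/3)$ and $\varepsilon\in(0,1)$. A certificate is *valid* if on every instance
$$\mathbb P\big(B\ge L(\mathrm{MV}_\rho)\big)\ge1-\delta .$$
A valid certificate has *factor* $K$ if on every instance also
$$\mathbb P\big(B\le K\,L(\mathrm{MV}_\rho)+\varepsilon\big)\ge1-\delta .$$
Let $K^*$ be the infimum of the attainable factors for $\rho=u$, with $K^*=\infty$ if there are none. We put
$$\Delta=\max\big\{1,\sqrt{M/\ln n}\big\}.$$
The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $q,\delta,\varepsilon$ and, where it appears, a parameter $\eta$.

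## 3 New lower bounds for the majority vote

All our examples have the same form. Let $\mu$ be a distribution on $\{\pm1\}^M$ and let $\alpha\in(0,1]$. Draw a uniform label $Y$, a uniform tag $U\in[0,1]$, and a vector $\xi$, all independently. With probability $\alpha$ the vector is drawn from $\mu$, and otherwise it is $(1,\dots,1)$. The input is $X=(U,Y\xi)$. Voter $j$ reproduces the labels of its training inputs, as a fully grown tree does, and elsewhere it outputs coordinate $j$ of $Y\xi$. We call this the instance $I(\mu,\alpha)$.

A labeled example then reveals a random subset of the coordinates of $\xi$. An unlabeled example reveals all of them, up to a common sign. Let $\mu^O$ be the marginal of $\mu$ on a set of coordinates $O$, and let $\bar\mu$ be the distribution of $Y\xi$ for $\xi\sim\mu$. For two distributions $\mu_0,\mu_1$ we define
$$d_{\rm lab}=\mathbb E_O\big[\mathrm{TV}(\mu_0^O,\mu_1^O)\big],\qquad d_{\rm unl}=\mathrm{TV}(\bar\mu_0^{\otimes m},\bar\mu_1^{\otimes m}),$$
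where TV is the total variation distance and $O$ contains each coordinate independently with probability $q$. The first lemma is Le Cam's two-point argument.

**Lemma 1.** *If $nd_{\rm lab}+d_{\rm unl}\le\delta$, then on $I(\mu_0,\alpha)$ every valid certificate satisfies $B\ge\alpha\,\mu_1(\langle\rho,\xi\rangle<0)$ with probability at least $1-2\delta$.*

We build $\mu_0$ and $\mu_1$ from the positive and negative parts $g_+$ and $g_-$ of a real sequence $g$ on the odd integers. The starting point is the sequence $g_0$ with $g_0(1)=1$, $g_0(-1)=-1$ and zeros elsewhere. It compares winning by one vote with losing by one vote. We write
$$\hat g(\theta)=\sum_{k\in\mathbb Z}g(2k-1)e^{ik\theta}.$$
The next lemma says that labeled data see only the low frequencies of $g$. It also says that a perturbation of $g_0$ of size $\zeta$ can be hidden from about $\zeta^{-2}$ unlabeled examples.

**Lemma 2.** *Let $\eta\in(0,1)$, $0<\zeta\le\eta/4$ and $\|g-g_0\|_1\le\zeta$. There are distributions $\mu_0,\mu_1$ such that*

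1. *$\mu_0(s<0)\le2\sum_{s<0}g_+(s)$ and $\mu_1(s<0)\ge1-\eta$;*
2. *$d_{\rm lab}\le2(M+1)\sup_{|\theta|\le\pi}|\hat g(\theta)|\,e^{-pM\theta^2/12}$;*
3. *$d_{\rm unl}\le\zeta\sqrt{8m/\eta}$, and $d_{\rm unl}=0$ for all $m\le\infty$ if $g$ is an odd function.*

Both lemmas are proved in Appendix A. It remains to remove the low frequencies of $g_0$ by a small perturbation that adds little or no positive mass at $s<0$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For every integer $N\ge0$ and $\tau\in(0,1]$ with $N\tau\le1$ there are real sequences $g_N$ and $g_N^\circ$ such that*

1. *$g_N(s)\le0$ for $s<0$, and $\|g_N-g_0\|_1\le C_0N\tau$;*
2. *$|\hat g_N|\le2$ everywhere, and $|\hat g_N(\theta)|\le2^{-N/2}$ for $|\theta|\le\tau$;*
3. *$\|g_N^\circ-g_N\|_1\le24\tau2^{-N/2}$, and $g_0^\circ$ is an odd function;*
4. *$|\hat g_N^\circ|\le2$ everywhere, and $\hat g_N^\circ(\theta)=0$ for $|\theta|\le\tau/2$.*

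The construction is in Appendix B. The first sequence gives a vote with zero risk.

**Theorem 4 (Uncertifiable Perfect Vote).** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds if $M\ge C(m+1)\ln^3n$. For every $\alpha\in(0,1]$ there is an instance with*
$$L(\mathrm{MV}_u)=0\qquad\text{and}\qquad4\,\mathbb E_{u^2}[L(h,h')]\le\alpha$$
*on which every valid certificate satisfies $B\ge(1-\eta)\alpha$ with probability at least $1-2\delta$. In particular, for $\eta<1-\varepsilon$ this gives $K^*=\infty$.*

*Proof.* Put $\tau=C_1\sqrt{\ln n/M}$. Since $n\ge M\ge3$, we can fix $C_1\ge1$, depending only on $q$ and $\delta$, so that
$$2n(M+1)\max\big\{2^{-(C_1\ln n)/2},\;2e^{-pM\tau^2/48}\big\}\le\delta/2.\tag{1}$$
Take $N=\lceil C_1\ln n\rceil$ and $\zeta=C_0N\tau\le2C_0C_1^2/\sqrt{C(m+1)}$. For large $C$ we have $\zeta\le\eta/4$ and $\zeta\sqrt{8m/\eta}\le\delta/2$, and hence also $\tau\le N\tau\le1$.

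Apply Lemma 2 to $g_N$. Then $\mu_0(s<0)=0$ and $d_{\rm unl}\le\delta/2$, and (1) gives $nd_{\rm lab}\le\delta/2$. Lemma 1 yields the claim about $B$ on $I(\mu_0,\alpha)$. On this instance $W<1/2$ on a component of probability $\alpha$ and $W=0$ elsewhere, so $4\mathbb E_D[W^2]\le\alpha$. Finally, for $\alpha=1$ and $\eta<1-\varepsilon$ we have $\mathbb P(B\le\varepsilon)\le2\delta<1-\delta$. ∎

The second sequence gives a lower bound for all values of the parameters.

**Theorem 5 (Lower Bound on the Factor).** *For all $0\le m\le\infty$,*
$$K^*\ge c\,\Delta\exp\left(\frac{c\,\Delta}{\sqrt{m+1}}\right).$$

*Proof.* Let $\eta=(1-\varepsilon)/2$ and let $\tau$ be as in (1). If $24\tau>\eta/8$, then $\Delta$ is bounded by a constant. In that case it is enough to note that an instance of risk 1 forces $K^*\ge1-\varepsilon$.

Otherwise $\Delta=C_1/\tau$. Take
$$N=\Big\lfloor\frac{c_1}{\tau\sqrt{m+1}}\Big\rfloor,\qquad\zeta=C_0N\tau+24\tau,$$
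where $c_1>0$ satisfies $C_0c_1\le\eta/8$ and $(C_0+24)c_1\sqrt{8/\eta}\le\delta/2$. Then $\zeta\le\eta/4$, and we apply Lemma 2 to $g_N^\circ$. By (1), $nd_{\rm lab}\le\delta/2$. If $N=0$, the sequence is odd and $d_{\rm unl}=0$. If $N\ge1$, then $\zeta\le(C_0+24)c_1/\sqrt{m+1}$ and $d_{\rm unl}\le\delta/2$.

By parts 1 and 3 of Lemma 3, the risk on $I(\mu_0,1)$ is at most $48\tau2^{-N/2}$. By Lemma 1, a certificate with factor $K$ satisfies
$$1-\eta\le B\le48K\tau2^{-N/2}+\varepsilon$$
with probability at least $1-3\delta>0$. Hence $K\ge\eta2^{N/2}/(48\tau)$, which has the claimed form. ∎

### 3.1 A stronger bound for non-uniform weights

Non-uniform weights allow votes that are exponentially close to a tie. For such votes unlabeled data no longer help.

**Theorem 6 (Uncertifiable Weighted Vote).** *Suppose that*
$$5n\sqrt M\Big(\frac{1+q}2\Big)^{M/3}\le\delta .$$
*There are weights $\rho$ and, for every $\alpha\in(0,1]$, an instance with $L(\mathrm{MV}_\rho)=0$ and $4\mathbb E_{\rho^2}[L(h,h')]\le\alpha$ on which every valid certificate satisfies $B\ge\alpha$ with probability at least $1-2\delta$. This holds even for $m=\infty$.*

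The proof, in Appendix C, is a second moment calculation for random subset sums in the spirit of Impagliazzo and Naor (1996). Sherstov (2021) studies a related hardness of halfspaces for polynomial approximation.

The condition holds for $q=e^{-1}$, $\delta=0.05$, $M=151$ and $n=10^5$. The exponential order in $M$ cannot be improved. Indeed, the examples that are out of bag for all voters form an ordinary test set of expected size $nq^M$, so Hoeffding's inequality gives factor 1 once $n\ge Cq^{-M}$.

### 3.2 Comparison with the first and second order bounds

The OOB versions of the first order, tandem, disagreement and C-bounds are valid certificates. Take $\mu$ uniform on $\{s=1\}$ and $\alpha\in(\varepsilon,1)$. On $I(\mu,\alpha)$ the risk is zero, whereas all four oracle bounds tend to $\alpha$ as $M$ grows. Thus for large $M$ none of them has a finite factor.

Theorems 4 and 6 show that, in their ranges, every certificate has this weakness. Joint errors of higher order and sharper concentration inequalities cannot remove it. In contrast, $\lceil\ln(1/\delta)/\varepsilon\rceil$ examples held out from *all* voters certify any perfect vote at level $\varepsilon$.

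### 3.3 Comparison with population recovery

Polyanskiy et al. (2017) and De et al. (2020) study estimation of the probability of one string in $\{0,1\}^M$ from corrupted samples. At fixed accuracy the sample complexity is $\exp(\Theta(M^{1/3}))$ under bit flips and is independent of $M$ under erasures. The exponent $1/3$ appears here under erasures because, near a tie, the missing votes add noise of order $\sqrt M$ to $s$.

We take from these works the use of generating functions that are small on an arc, which goes back to Borwein and Erdélyi (1997). What we add is the trade-off with the sign-free observations that unlabeled data provide, the optimal multiplicative factor, and the treatment of voters trained on the sample itself. A related estimation problem, for majority votes of sampled answers under a margin condition, is studied in arXiv:2612.48663.

## 4 A matching out-of-bag bound for the majority vote

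Let $F$ be non-increasing with values in $[0,K]$ and $F(-1)-F(1)\ge1$. For odd $s$ the difference $F(s)-F(|s|)$ is zero if $s>0$ and lies in $[1,K]$ if $s<0$. Therefore
$$L(\mathrm{MV}_u)\le\mathbb E_D[F(s)]-\mathbb E_D[F(|s|)]\le K\,L(\mathrm{MV}_u).\tag{2}$$
The second expectation requires no labels. A linear $F$ on $[-M,M]$ gives factor $M$, and this is the principle behind the transductive bound of Amini et al. (2008); see also Balsubramani and Freund (2015).

We choose a nonlinear $F$ with two properties. It has only low frequencies, so the first expectation can be estimated out of bag. It is also small on $[0,\infty)$, so the second expectation needs few unlabeled examples. We call $G:\{0,1\}^M\times\{\pm1\}^M\to\mathbb R$ an *OOB estimator* of $F$ if $G(o,\xi)$ depends on $\xi_j$ only when $o_j=1$, and $\mathbb E_o[G(o,\xi)]=F(s)$ for every $\xi$. Here $o$ is distributed as a row of $\omega$.

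**Lemma 7.** *Let $0<\tau\le1$, $0<a\le1/\tau$ and $K=20\tau^{-1}e^{9/(a\tau)}$. There is a non-increasing $F:\mathbb R\to[0,K]$ with $F(0)\le2a$ and $F(-1)-F(1)\ge1$ that has an OOB estimator satisfying*
$$|G|\le CK(\ln M)\,e^{M\tau^2/(2q^2)}.$$

We use the average $\hat G=\frac1n\sum_iG(\omega_i,\xi(Z_i))$, where $\omega_i$ is row $i$ of $\omega$. Its terms are dependent, because the voters evaluated on one example were trained on the others. The next lemma controls this dependence.

**Lemma 8.** *If $G$ is an OOB estimator of $F$ and $|G|\le\Lambda$, then on every instance*
$$\mathbb E\big[(\hat G-\mathbb E_D[F(s)])^2\big]\le C\Lambda^2M/\sqrt n.$$

Both proofs are in Appendix D. Together the lemmas give a converse to Theorems 4 and 5.

**Theorem 9 (Optimal Out-of-Bag Bound).** *If $M\le c(m+1)\ln^3n$ and $n\ge CM^5$, then*
$$K^*\le C\,\Delta\exp\left(\frac{C\,\Delta}{\sqrt{m+1}}\right).$$

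*Proof.* Apply Lemma 7 with
$$\tau=\frac q{8\Delta},\qquad a=\min\Big\{\frac1\tau,\;\frac{\varepsilon\sqrt{\delta(m+1)}}8\Big\}.$$
The resulting $K$ satisfies the claimed bound. Let $\hat U$ be the average of $F(|\sum_jh_j(X)|)$ over the unlabeled inputs. For $m=0$ put $\hat U=a$, and for $m=\infty$ use the exact expectation. The certificate is
$$B=\hat G-\hat U+\varepsilon/2.$$
Since $F(|s|)\in[0,2a]$, the mean squared error of $\hat U$ is at most $2a^2/(m+1)\le\varepsilon^2\delta/32$.

By assumption $\Delta/\sqrt{m+1}\le1+\sqrt c\,\ln n$, so for small $c$ we have $K\le C\sqrt M\,n^{1/128}$. Also $e^{M\tau^2/(2q^2)}\le n^{1/128}$. By Lemma 8 the mean squared error of $\hat G$ is at most $CM^2(\ln M)^2n^{-15/32}$. This is at most $\varepsilon^2\delta/32$ once $n$ exceeds a sufficiently large multiple of $M^5$.

By Markov's inequality, with probability at least $1-\delta$ both estimation errors are at most $\varepsilon/4$. On this event (2) gives $L(\mathrm{MV}_u)\le B\le KL(\mathrm{MV}_u)+\varepsilon$. ∎

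### 4.1 Comparison of labeled and unlabeled data

**No unlabeled data.** A finite factor becomes possible at $n=\exp(\Theta(M^{1/3}))$. From there until $\ln n$ is of order $M$, the best factor is $\exp(\Theta(\sqrt{M/\ln n}))$.

**Few unlabeled examples.** If $n\ge CM^5$ is polynomial in $M$, then $m=\Theta(M/\ln^3M)$ is necessary and sufficient for a finite factor. This is far below $n^2$. There is no conflict with the rule of thumb of Masegosa et al., which compares two estimates of the tandem loss. The gain here comes from observing all voters on the same input.

**Many unlabeled examples.** For $m\ge M/\ln n$, including $m=\infty$, and $n\ge CM^5$, the best factor is $\Theta(\Delta)$. A factor independent of $M$ therefore always requires exponentially many labeled examples.

## 5 Discussion

We have located the point beyond which out-of-bag data cannot improve on the second order bound even for some perfect ensembles, and we have found the best approximation factor before that point. The results show what is lost by dispensing with a hold-out set and how much of it unlabeled data can recover.

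The lower bounds are worst-case statements. They use close votes and a different algorithm for each voter, both of which the existing OOB bounds allow. They do not cover procedures that retrain the voters, inspect the inputs, or assume identically distributed trees. The constants in the upper and lower bounds differ, and we have not optimized the condition $n\ge CM^5$. Theorem 9 establishes tightness, and we have not evaluated its certificate empirically.

## Broader impact

This work is theoretical. For users who need a performance guarantee, it shows that a loose out-of-bag bound need not indicate a poor ensemble or a poor analysis, and that a small common test set can be worth its cost.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* The tags are almost surely distinct. Hence the in-bag predictions equal the labels, and labeled example $i$ reveals only an independent uniform label and the coordinates of its vector $\xi$ with $\omega_{ij}=1$. Given $\omega$, all labeled and unlabeled observations are independent. For $\alpha=1$, the total variation distance between the observations in the two instances is therefore at most $nd_{\rm lab}+d_{\rm unl}\le\delta$.

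For $\alpha<1$, each observation is replaced with probability $1-\alpha$ by one from the common component, which cannot increase the distance. On $I(\mu_1,\alpha)$ validity gives $B\ge\alpha\mu_1(\langle\rho,\xi\rangle<0)$ with probability at least $1-\delta$. The same event has probability at least $1-2\delta$ on $I(\mu_0,\alpha)$. ∎

Only the marginal distribution of each row of $\omega$ was used. Thus the lower bounds also hold for the ordinary bootstrap, with $q=(1-1/n)^n$.

*Proof of Lemma 2.* Let $\beta$ be the distribution of $s$ when $\xi$ is uniform on the cube, and let $b(s)=\beta(s)/\beta(1)$. Then $b$ is even, $0\le b\le1$, and $\beta(1)\ge1/(M+1)$. Put $v=g-g_0$ and
$$r(s)=\frac{\eta}{4\zeta}\big(|v(s)|+|v(-s)|\big)\quad\text{for }s>0,\qquad r(s)=0\quad\text{for }s<0.$$
Then $\|r\|_1\le\eta/4$. Define
$$\nu_0=b\,(g_++r),\qquad\nu_1=b\,(g_-+r).$$
The sequences $g_+$ and $g_-$ are within $\ell_1$-distance $\zeta$ of the unit masses at $1$ and $-1$. Hence the total masses $|\nu_i|$ lie in $[1-\eta/4,\,1+\eta/2]$. To sample from $\mu_i$, draw $s$ from $\nu_i/|\nu_i|$ and then draw $\xi$ uniformly among the vectors with sum $s$.

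*Part 1.* The bound for $\mu_0$ follows from $b\le1$, from $|\nu_0|\ge1/2$, and from $r=0$ on the negative integers. Also $\mu_1(s=-1)\ge(1-\eta/4)/(1+\eta/2)\ge1-\eta$.

*Part 2.* The signed measure $|\nu_0|\mu_0-|\nu_1|\mu_1$ has density $g(s)/\beta(1)$ with respect to the uniform distribution on the cube, and
$$g(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat g(\theta)e^{-i\theta(s+1)/2}\,d\theta .$$
Averaging over one coordinate outside $O$ produces a factor $\cos(\theta/2)$. Therefore
$$\big\||\nu_0|\mu_0^O-|\nu_1|\mu_1^O\big\|_1\le\Gamma_O:=\frac{M+1}{2\pi}\int_{-\pi}^{\pi}|\hat g(\theta)|\cos(\theta/2)^{M-|O|}\,d\theta .$$
In particular the two total masses differ by at most $\Gamma_O$. It follows that $\mathrm{TV}(\mu_0^O,\mu_1^O)\le\Gamma_O/|\nu_0|\le2\Gamma_O$. Finally, for $|\theta|\le\pi$,
$$\mathbb E_O\big[\cos(\theta/2)^{M-|O|}\big]=(q+p\cos(\theta/2))^M\le e^{-pM\theta^2/12}.$$

*Part 3.* Given $|s|$, the vector $Y\xi$ has the same distribution in both cases. So it suffices to compare the folded measures $\bar\nu_i(s)=\nu_i(s)+\nu_i(-s)$ for $s>0$. Both are at least $b(s)r(s)$, and
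$$\bar\nu_0(s)-\bar\nu_1(s)=b(s)\big(v(s)+v(-s)\big).$$
If $g$ is odd, they coincide. In general, omitting the terms with $b(s)r(s)=0$, where they agree,
$$\sum_{s>0}\Big(\sqrt{\bar\nu_0(s)}-\sqrt{\bar\nu_1(s)}\Big)^2\le\sum_{s>0}\frac{b(s)(v(s)+v(-s))^2}{4r(s)}\le\frac{\zeta^2}\eta .$$
Nonzero vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Hence after normalization the sum, which is then the squared Hellinger distance, is at most $8\zeta^2/\eta$. The squared Hellinger distance is subadditive over products and is at least $\mathrm{TV}^2$, which gives the claim. ∎

## B A proof of Lemma 3

We use a form of Carlson's inequality. Let $\sigma\in(0,1]$, and let $f$ be a $2\pi$-periodic Lipschitz function with Fourier coefficients $f_k$. Then
$$|f(\theta)|+\sigma|f'(\theta)|\le\frac A{1+|\theta|/\sigma}\ \text{ a.e. on }[-\pi,\pi]\quad\Longrightarrow\quad\sum_k|f_k|\le2A.\tag{3}$$
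Indeed, Parseval's identity gives $\sum_k(1+\sigma^2k^2)|f_k|^2\le A^2\sigma/\pi$. Since $\sum_k(1+\sigma^2k^2)^{-1}\le1+\pi/\sigma$, the Cauchy-Schwarz inequality gives (3).

**Construction of $g_N$.** Write $z=e^{i\theta}$, so that $\hat g_0=z-1$. For $N\ge1$ put $\sigma=N\tau$ and $x=(1-z)/\sigma$, and define
$$\hat g_N(\theta)=(z-1)H(x),\qquad H(x)=\frac x{x+1}\Big(\frac x{x+1/N}\Big)^N .$$
This is a real rational function of $z$ with poles only at $1+\sigma$ and $1+\sigma/N$. Its coefficients with $k<0$ vanish, and its constant coefficient is $-H(1/\sigma)<0$. Hence $g_N(s)\le0$ for $s<0$.

On the unit circle $\operatorname{Re}x\ge0$. In this half-plane $|H|\le1$, so $|\hat g_N|\le2$. Let $R(x)=|x/(x+1/N)|^N\le1$. From $xH'/H=1/(x+1)+1/(x+1/N)$ we obtain
$$|H(x)|\le|x|R(x),\qquad|xH'(x)|\le(1+|x|)R(x).\tag{4}$$
If $|\theta|\le\tau$, then $|x|\le1/N$. As $|x+1/N|^2\ge|x|^2+N^{-2}$, this gives $R(x)\le2^{-N/2}$. Since $|\hat g_N'|=|H+xH'|$, we conclude that
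$$|\hat g_N(\theta)|\le\tau2^{-N/2},\qquad|\hat g_N'(\theta)|\le3\cdot2^{-N/2}\qquad\text{for }|\theta|\le\tau.\tag{5}$$
These bounds also hold for $N=0$, and part 2 follows.

**Distance from $g_0$.** For $N\ge1$ let $\Phi(x)=x(H(x)-1)+2$, so that $\hat g_N-\hat g_0=2\sigma-\sigma\Phi(x)$. We claim that, with an absolute constant $C$,
$$|\Phi(x)|+|\Phi'(x)|\le C/(1+|x|)\qquad\text{for }\operatorname{Re}x\ge0.\tag{6}$$
For $|x|\le2$ this follows from $|H|\le1$ and (4). For $|x|\ge2$ put $y=1/x$. The function $H=(1+y)^{-1}(1+y/N)^{-N}$ is analytic and bounded by 16 on $|y|\le3/4$, and its Taylor series begins with $1-2y$. Thus $\Phi=(H-1+2y)/y$ is analytic on this disc, vanishes at $y=0$, and is bounded uniformly in $N$. Cauchy's estimates give $|\Phi|\le C|y|$ and $|d\Phi/dx|=|y|^2|d\Phi/dy|\le C|y|^2$ for $|y|\le1/2$. This proves (6).

We have $|x|\ge2|\theta|/(\pi\sigma)$ and $|dx/d\theta|=1/\sigma$. Hence (3) applies to $\theta\mapsto\Phi(x)$ with an absolute constant $A$. It follows that $\|g_N-g_0\|_1\le(2+2A)\sigma$, which completes part 1.

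**Construction of $g_N^\circ$.** Let $\psi$ be the even periodic function that equals 1 on $[0,\tau/2]$, decreases linearly to 0 on $[\tau/2,\tau]$, and vanishes on $[\tau,\pi]$. Put $\hat g_N^\circ=(1-\psi)\hat g_N$. Its coefficients are real, and part 4 is immediate.

By (5), the function $f=\psi\hat g_N$ satisfies $|f|+\tau|f'|\le6\tau2^{-N/2}$, and it vanishes for $\tau\le|\theta|\le\pi$. So (3) with scale $\tau$ and $A=12\tau2^{-N/2}$ gives the bound in part 3. Finally, $g$ is odd exactly when $\hat g(\theta)=-e^{i\theta}\hat g(-\theta)$. This identity holds for $g_0$ and is preserved under multiplication by the even function $1-\psi$. ∎

## C A proof of Theorem 6

Let $t=((1+q)/2)^{M/3}$. For $w\in\mathbb R^M$ define
$$g_w(\xi)=\operatorname{sign}\langle w,\xi\rangle\;\mathbb 1(|\langle w,\xi\rangle|\le t),$$
with $\operatorname{sign}0=0$. For uniform $\xi$ put
$$P(w)=\mathbb E|g_w(\xi)|,\qquad Q(w)=\mathbb E_O\,\mathbb E\big|\mathbb E[g_w(\xi)\mid\xi_O]\big|.$$
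If $P(w)>0$, let $\mu_0$ and $\mu_1$ be uniform on $\{g_w=1\}$ and $\{g_w=-1\}$. They are reflections of one another, so $d_{\rm unl}=0$. Their densities differ by $2g_w/P(w)$, so $d_{\rm lab}=Q(w)/P(w)$.

Let $w$ be a standard Gaussian vector. Each $\langle w,\xi\rangle$ has variance $M$, and $t\le1$, so
$$t/(3\sqrt M)\le\mathbb E_w|g_w(\xi)|\le t.$$
Let $\xi'$ agree with $\xi$ on $O$ and be resampled uniformly elsewhere. By Jensen's inequality,
$$(\mathbb E_wQ)^2\le\mathbb E[g_w(\xi)g_w(\xi')].$$
The event $\xi'=\xi$ has probability $((1+q)/2)^M=t^3$ and contributes at most $t^4$. The event $\xi'=-\xi$ contributes at most zero.

For any other pair, $\langle w,\xi\rangle=V_1+V_2$ and $\langle w,\xi'\rangle=V_1-V_2$, where $V_1,V_2$ are independent centered Gaussians with variances at least 1. Then
$$g_w(\xi)g_w(\xi')=\operatorname{sign}(V_1^2-V_2^2)\,\mathbb 1(|V_1|+|V_2|\le t).$$
This function has Lebesgue integral zero and is supported on a region of area $2t^2$. On that region the joint density differs from its value at the origin by at most $t^2/(4\pi)$. Its expectation is therefore at most $t^4$.

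Altogether $\mathbb E_wQ\le\sqrt2\,t^2\le5\sqrt M\,t\;\mathbb E_wP$. Hence some $w$ has $P(w)>0$ and $Q(w)/P(w)\le5\sqrt M\,t$. Changing the signs of its coordinates affects neither $P$ nor $Q$, so we may assume $w\ge0$ and take $\rho=w/\|w\|_1$.

The vote is always right under $\mu_0$ and always wrong under $\mu_1$. By assumption $nd_{\rm lab}\le\delta$, and Lemma 1 gives the claim about $B$. The tandem loss is bounded as in Theorem 4. ∎

## D Proof of Lemmas 7 and 8

*Proof of Lemma 7.* We use a power of the Fourier transform of the Kaiser window (Kaiser and Schafer, 1980). Put $\kappa=1/(a\tau)\ge1$ and $b=8\kappa/\tau$, and define
$$f(x)=\Big(\frac{\sin w}w\Big)^4,\qquad w^2=\frac{\tau^2}{16}x(x+2b)=\frac{\tau^2x^2}{16}+\frac xa,\qquad F(s)=\int_s^\infty f(x)\,dx.$$
Since $\sin w/w$ is a power series in $w^2$, the function $f$ is entire. On the real line it is non-negative and symmetric about $-b$.

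For $x>0$ we have $f(x)\le\min\{1,a^2/x^2\}$, so $F(0)\le2a$. On $[-2b,0]$ the number $w$ is imaginary with $|w|\le2\kappa$, so $1\le f\le e^{8\kappa}$. This interval contains $[-1,0]$, and hence $F(-1)-F(1)\ge1$. Moreover,
$$\int_{\mathbb R}f\le4a+2be^{8\kappa}\le20e^{9\kappa}/\tau=K.$$

For complex $x$ we have $|w|\le\tau|x|/4+2\kappa$ and $|f(x)|\le e^{4|w|}$. Thus $f$ has exponential type at most $\tau$, and it is square integrable on $\mathbb R$. By the Paley-Wiener theorem, the Fourier transform of such a function is supported on $[-\tau,\tau]$. So $f(x)=\int_{-\tau}^\tau\varphi(t)e^{itx}dt$ with $|\varphi|\le K/(2\pi)$, and
$$F(s)=F(0)-\int_{-\tau}^\tau\varphi(t)\,\frac{e^{its}-1}{it}\,dt.\tag{7}$$

We invert the erasures coordinate by coordinate, as in Dvir et al. (2012). The function
$$G_t(o,\xi)=\prod_{j=1}^M\Big(1+\frac{o_j}q(e^{it\xi_j}-1)\Big)$$
uses only the observed coordinates and satisfies $\mathbb E_oG_t=e^{its}$. Replacing $e^{its}$ by $G_t$ in (7) and taking the real part therefore gives an OOB estimator $G$.

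Each factor of $G_t$ differs from 1 by at most $|t|/q$. Its squared modulus is at most $1+2p(1-\cos t)/q^2\le e^{t^2/q^2}$. Hence for $|t|\le\tau$,
$$|G_t-1|\le\min\{M|t|/q,\,2\}\;e^{M\tau^2/(2q^2)}.$$
Since $\int_0^1\min\{M/q,\,2/t\}\,dt\le1/q+2\ln M$, the bound on $|G|$ follows. ∎

*Proof of Lemma 8.* We use the stability of bagging (Soloff et al., 2024) in the following form. Let $\phi\in[0,1]$ be a function of $k$ independent Bernoulli($q$) bits $o_i$. Bessel's inequality for the orthonormal functions $(o_i-q)/\sqrt{pq}$ gives
$$pq\sum_i\big(\mathbb E[\phi\mid o_i=1]-\mathbb E[\phi\mid o_i=0]\big)^2\le\operatorname{Var}\phi\le\tfrac14.$$
Consequently,
$$\frac1k\sum_i\big|\mathbb E[\phi\mid o_i=1]-\mathbb E[\phi\mid o_i=0]\big|\le\frac1{2\sqrt{pqk}}.\tag{8}$$

Let $I,J$ be a uniformly random pair of distinct indices, and let $Z',Z''$ be fresh examples. Put
$$V=\big(G(\omega_I,\xi(Z_I))-F(s(Z'))\big)\big(G(\omega_J,\xi(Z_J))-F(s(Z''))\big).$$
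Then $|V|\le4\Lambda^2$. Expanding the square shows that the mean squared error is at most $4\Lambda^2/n+|\mathbb EV|$.

Let $V^\circ$ be the same expression after $I$ and $J$ are deleted from every training set. The arguments $\omega_I,\omega_J$ of $G$ are left unchanged. Given $I,J$ and the retrained voters, the two factors of $V^\circ$ are independent and have mean zero. Thus $\mathbb EV^\circ=0$.

Now condition on $S,Z',Z'',I,J,\omega_I,\omega_J$. Let $R_j$ list the predictions of voter $j$ on $Z'$, on $Z''$, and on those of $Z_I,Z_J$ that are out of bag for it according to $\omega$. Let $R_j^\circ$ list the predictions of the retrained voter on the same points. Then $V$ and $V^\circ$ are the same function of $(R_j)_j$ and $(R_j^\circ)_j$, respectively. Within each family the entries are conditionally independent, because they depend on different columns of $\omega$. With TV denoting the distance between conditional distributions, we get
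$$|\mathbb EV|\le8\Lambda^2\sum_j\mathbb E\big[\mathrm{TV}(R_j,R_j^\circ)\big].$$

We delete the two indices from the training set of voter $j$ in turn, starting with $I$. If $\omega_{Ij}=1$, nothing changes. Otherwise $R_j$ does not contain the prediction on $Z_I$, so it is determined by the predictions on $Z',Z'',Z_J$.

Fix $S,Z',Z'',J$ and $\omega_{Jj}$. These three predictions are a function of the other $n-1$ bits of column $j$, and this function does not depend on $I$. Deleting $I$ switches bit $I$ from 0 to 1. Apply (8) to the indicators of the eight possible values of the function. On average over $I$, the distribution changes by at most $2/\sqrt{pq(n-1)}$ in total variation.

The deletion of $J$ is handled in the same way, with bit $I$ fixed at 1 and the predictions on $Z',Z'',Z_I$. Hence $|\mathbb EV|\le32\Lambda^2M/\sqrt{pq(n-1)}$, which proves the lemma. ∎
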